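# A short proof of the MAP approximation bound for dense non-negative energy functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Leordeanu and Hebert (2006) maximize a pairwise energy with non-negative potentials by a power iteration on a product of spheres, followed by coordinate ascent. Their main result is that, when the iteration converges, the final labeling attains at least a fraction $(1+(L-1)p^2)/L$ of the optimum. Here $L$ is the number of labels and $p\in[0,1]$ depends on the data. We give a short, self-contained proof. The global optimality of the limit, which they import from the theory of positive polynomials, follows from $\ln r\le r-1$ with no irreducibility assumption. The ascent follows from one identity. We also show that the iteration can oscillate, and that it converges under a connectivity and aperiodicity condition. For every non-negative energy, $T$ steps from the uniform vector, followed by a quadratic mean of the last two iterates, retain the guarantee up to a factor $1-\ln L/(2T)$.

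## 1. Introduction

MAP inference in a pairwise graphical model amounts to maximizing a quadratic energy over labelings. Leordeanu and Hebert (2006), cited below as LH, gave a two-stage algorithm whose guarantee holds on any graph with non-negative potentials. Their argument has four steps: the first stage solves a relaxed problem globally, rescaling its solution loses at most a factor $L$, a test vector bounds the relaxed optimum from below, and the second stage never loses energy. The middle steps are short calculations. The first rests on Theorem 5 of Baratchart, Berthod and Pottier (1998), and the last on a crossing property of two weight vectors that is stated without proof.

The first step carries the difficulty. Baratchart et al. transform the relaxed problem into a concave one and characterize its maximizers through the irreducible decomposition of the polynomial. For a fixed point already known to be positive, optimality is a quick consequence of concavity. But the limit of the iteration may have zero entries, and a fixed point with zero entries need not be optimal.

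The same relaxed problem appears in statistics as the maximal correlation problem. Hanafi and Ten Berge (2003) gave an eigenvalue criterion that characterizes global optimality for positive matrices. Zhang, Liao and Sun (2011) extended it to non-negative matrices, and proved uniqueness and global convergence for the irreducible ones arising in that setting. Gautier, Tudisco and Hein (2018) treat such questions through a nonlinear Perron–Frobenius theory. For MAP inference, Cour and Shi (2007) obtained further bounds with a different, spectral relaxation.

Our proof needs no Lagrange conditions, eigenvalues or irreducible components, because it never examines the structure of the fixed point. If some feasible vector were better than the limit, a weighted sum of logarithms of the iterates would tend to $+\infty$. This is impossible, since the entries of the iterates are at most 1 (Section 3).

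Telescoping a logarithmic potential is an old idea. It appears in Arimoto's (1972) analysis of the channel capacity algorithm, and Zhao (2022) proves related $O(\ln n/t)$ rates for multiplicative gradient methods. Our contribution is the form it takes for this iteration, Inequality A. The two middle calculations are those of LH, with their optimization over a parameter removed (Sections 4 and 5). For the last step we use the classical identity behind Chebyshev's sum inequality (Section 6). These four sections are the whole proof. Section 7, which the proof does not use, draws further consequences from Inequality A.

## 2. Problem Formulation

There are $S$ sites with $L\ge2$ labels each. A vector $x$ has an entry $x_{ia}$ for each site $i$ and label $a$, and $x_i$ denotes the block of site $i$. The energy is

$$E(x)=\tfrac12x^TQx+D^Tx,$$

where $Q$ is symmetric and $Q_{ia;jb}=0$ for $i=j$. As in LH, all entries of $Q$ and $D$ are non-negative. If the potentials were shifted to achieve this, the bounds refer to the shifted energy.

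A *labeling* is a 0/1 vector with exactly one 1 in each block. Let $z$ be a labeling of maximum energy $E_{opt}$. The relaxed domain and its optimum are

$$\Omega=\{x\ge0:\ \|x_i\|_2=1\text{ for all }i\},\qquad E^*=\max_{x\in\Omega}E(x).$$

Allowing negative entries would not change $E^*$, since $E(|x|)\ge E(x)$.

For the data dependent bound, put

$$M=\tfrac12Q+\operatorname{diag}(D),\qquad \bar z=\mathbf 1-z,\qquad C=z^TM\bar z,\qquad B=\bar z^TM\bar z .$$

Note that $z^TMz=E_{opt}$. Let $p\in[0,1]$ be any number with

$$C\ge p(L-1)E_{opt},\qquad B\ge p(L-1)^2E_{opt}.\tag{1}$$

The value $p=0$ always qualifies.

The algorithm of LH has three parts.

1. **Stage 1.** Start from a positive vector $x^{(0)}$. Obtain $x^{(t+1)}$ by scaling each block of $Qx^{(t)}+D$ to Euclidean length 1. A zero block is replaced by the uniform unit vector. Let $x^*$ be the limit.
2. **Rescaling.** Set $\hat x_{ia}=x^*_{ia}/\sum_bx^*_{ib}$ and $E_0=E(\hat x)$.
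3. **Stage 2.** Starting from $\hat x$, update one site at a time. At site $i$, let $g_a=(Qx+D)_{ia}$ and replace $x_{ia}$ by $\sigma x_{ia}F(g_a)$, where $\sigma$ makes the block sum to 1. The function $F$ is positive and non-decreasing, and may change between updates, as $F(g)=e^{\beta g}$ does when $\beta$ grows. Finish with one sweep that gives each site in turn a label with the largest current $g_a$.

The main result of LH is the following.

**Theorem 1:** *Let $Q$ and $D$ be as above, and let $p$ satisfy (1).*

*(a) If Stage 1 converges, its limit maximizes $E$ on $\Omega$. In particular, so does every positive fixed point.*

*(b) Let $x^*$ be this limit, or any other maximizer, and let $k=\max_i\sum_ax^*_{ia}$. Then*

$$E_0\ \ge\ \frac{E^*}{k^2}\ \ge\ \frac{E^*}{L}\ \ge\ \frac{1+(L-1)p^2}{L}\,E_{opt}\ \ge\ \frac{E_{opt}}L .$$

*(c) No update of Stage 2 lowers the energy. The energies therefore converge, and the final sweep, whenever it is made, returns a labeling of energy at least $E_0$.*

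LH take the convergence of Stage 1 for granted. We state it as a hypothesis because it can fail (Section 7).

## 3. Global Optimality of the Limit

We first absorb the linear term. Add a site $0$ with a single entry, also indexed by $0$, which equals 1 in every vector. With

$$A=\begin{pmatrix}0&D^T\\ D&Q\end{pmatrix}$$

we have $2E(x)=x^TAx$. We write $u,v$ for indices of $A$. One step $x=x^{(t)}\mapsto x'=x^{(t+1)}$ of Stage 1 satisfies, at every site including the new one,

$$(Ax)_i=\lambda_ix'_i,\qquad\text{where }\lambda_i=\|(Ax)_i\|_2.\tag{2}$$

Put $h_t=x'^TAx=\sum_i\lambda_i$. If $A_{uv}>0$, then entries $u$ and $v$ are positive in every iterate, because by (2) each keeps the other positive at the next step.

Fix any $y\in\Omega$. The weights $w_{uv}=A_{uv}y_uy_v$ are symmetric and add up to $2E(y)$. All sums involving them run over the ordered pairs with $w_{uv}>0$. Define

$$\Phi_t=\sum w_{uv}\ln x^{(t)}_u .$$

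This is finite, and $\Phi_t\le0$ for $t\ge1$.

**Inequality A:** $\ \Phi_{t+1}-\Phi_t\ \ge\ 2E(y)-h_t$.

**Proof:** Let $r_{uv}=\dfrac{y_u\,x_v}{y_v\,x'_u}$. By (2),

$$\sum w_{uv}r_{uv}=\sum_{w_{uv}>0} y_u^2\,\frac{A_{uv}x_v}{x'_u}\ \le\ \sum_i\lambda_i\|y_i\|_2^2=h_t.\tag{3}$$

By the symmetry of $w$, the terms $\ln y_u$ and $\ln y_v$ cancel in

$$\sum w_{uv}\ln r_{uv}=\Phi_t-\Phi_{t+1}.\tag{4}$$

Now $\ln r\le r-1$ gives $\Phi_t-\Phi_{t+1}\le h_t-2E(y)$. ∎

If $x^{(t)}\to x^*$, then $h_t\to2E(x^*)$. Were $E(y)>E(x^*)$, Inequality A would force $\Phi_t\to+\infty$, contrary to $\Phi_t\le0$. This proves part (a).

## 4. From the Spheres to the Simplex

The extra site is not used in Sections 4 to 6. A non-negative unit vector with $L$ entries has sum between $1$ and $\sqrt L$, so $1\le k\le\sqrt L$. We have $\hat x\ge x^*/k$ entrywise, and $E$ has non-negative coefficients and degree at most two. Therefore

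$$E_0\ \ge\ E(x^*/k)\ \ge\ E(x^*)/k^2\ \ge\ E(x^*)/L.\tag{5}$$

This holds for any $x^*\in\Omega$, optimal or not.

## 5. The Data Dependent Bound

**Inequality B:** $\ E^*\ge NE_{opt}$, *where* $N=1+(L-1)p^2$.

**Proof:** The vector $y=(z+p\bar z)/\sqrt N$ lies in $\Omega$, and $y_{ia}\ge y_{ia}^2$ gives $E(y)\ge y^TMy$. By (1) and $p^3\ge p^4$,

$$y^TMy=\frac{E_{opt}+2pC+p^2B}{N}\ \ge\ \frac{1+2p^2(L-1)+p^4(L-1)^2}{N}\,E_{opt}=NE_{opt}.\qquad∎$$

Together with (5), this proves part (b).

## 6. The Ascent Stage

Since $Q$ has no entries within a site, the energy as a function of block $i$ is a constant plus $\sum_ax_{ia}g_a$, where $g$ does not depend on that block.

**Inequality C:** *Let $s,s'$ be probability vectors with $s'_as_b\ge s'_bs_a$ whenever $g_a\ge g_b$. Then $\sum_as'_ag_a\ge\sum_as_ag_a$.*

**Proof:** As in Chebyshev's sum inequality (Hardy, Littlewood and Pólya, 1952), the difference is

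$$\sum_{a,b}s'_as_b(g_a-g_b)=\sum_{a<b}(s'_as_b-s'_bs_a)(g_a-g_b)\ \ge\ 0.\qquad∎$$

This is the general ascent condition of LH (their Inequality 2), with the weights normalized and the denominators cleared. The update $s'_a=\sigma s_aF(g_a)$ satisfies it, because

$$s'_as_b-s'_bs_a=\sigma s_as_b\,\big(F(g_a)-F(g_b)\big).$$

Each step of the final sweep replaces an average of the $g_a$ by their maximum, so it cannot lower the energy either. The energies are thus non-decreasing, and they are bounded. This proves part (c) and completes the proof of Theorem 1.

## 7. Convergence Analysis

LH describe the fixed point of Stage 1 as positive and unique, and iterate until it is reached. These properties need assumptions, as two examples with $D=0$ show.

* Take two sites, with potential 1 for equal labels and 0 otherwise. Every $x\in\Omega$ with $x_1=x_2$ is a fixed point and a maximizer, including those with zero entries.
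* Take three mutually adjacent sites and two labels, with potential 1 for different labels and 0 otherwise. If every block starts at the same positive unit vector $(c,s)$ with $c\ne s$, the blocks alternate between $(c,s)$ and $(s,c)$ forever.

The calculation of Section 3 gives both a guarantee that needs no convergence and conditions under which all three properties hold. Let $G$ be the graph whose vertices are the pairs $ia$, together with $0$ if $D\neq0$, and whose edges are the pairs $uv$ with $A_{uv}>0$.

**Theorem 2:** *Let $Q$, $D$ and $p$ be as in Theorem 1.*

*(a) Run $T\ge1$ steps of Stage 1 from $x^{(0)}_{ia}=1/\sqrt L$, and define $\bar x\in\Omega$ by $\bar x_u^2=\frac12\big((x_u^{(T-1)})^2+(x_u^{(T)})^2\big)$. Then $E(\bar x)\ge\big(1-\frac{\ln L}{2T}\big)E^*$. With $\bar x$ in place of $x^*$, the algorithm returns a labeling of energy at least*

$$\Big(1-\frac{\ln L}{2T}\Big)\,\frac{1+(L-1)p^2}{L}\,E_{opt}.$$

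*(b) If $G$ is connected, the maximizer of $E$ on $\Omega$ is unique and positive. If in addition $D\ne0$ or $G$ has an odd cycle, Stage 1 converges to it from every positive start.*

**Proof:** Throughout, let the vector $y$ of Section 3 be a maximizer. If $x,x'\in\Omega$ have entrywise quadratic mean $\bar x$, Cauchy–Schwarz gives $x_ux'_v+x'_ux_v\le2\bar x_u\bar x_v$. Hence

$$x'^TAx\ \le\ 2E(\bar x)\ \le\ 2E^*.\tag{6}$$

(a) By (2), $x^{(t+1)}$ has the largest inner product with $Ax^{(t)}$ among all vectors of $\Omega$. Comparing it with $x^{(t-1)}$ gives $h_t\ge h_{t-1}$. Also $\Phi_0\ge-E^*\ln L$, since all entries of $x^{(0)}$ are at least $1/\sqrt L$. Summing Inequality A over $t<T$ yields

$$T\,(2E^*-h_{T-1})\ \le\ \Phi_T-\Phi_0\ \le\ E^*\ln L.$$

The first claim now follows from (6), and the second from Sections 4 to 6.

(b) The energy is affine in each block, so $y_i=(Ay)_i/\|(Ay)_i\|_2$ whenever $(Ay)_i\ne0$. Thus every neighbor in $G$ of a positive entry of $y$ is positive. By connectivity, every maximizer is a positive fixed point.

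For any positive start and $t\ge1$, (3), (4) and (6) give

$$\sum w_{uv}\,(r_{uv}-1-\ln r_{uv})\ \le\ \Phi_{t+1}-\Phi_t.$$

The terms on the left are non-negative, and the partial sums of the right side over $t$ are bounded above. So $r_{uv}\to1$ on every edge. Put $\rho^{(t)}_u=x^{(t)}_u/y_u$, so that $r_{uv}=\rho_v^{(t)}/\rho_u^{(t+1)}$. Multiplying along a walk of length $n$ from $v$ to $u$ gives

$$\rho_v^{(t)}/\rho_u^{(t+n)}\to1\qquad(t\to\infty).\tag{7}$$

If we start at a second maximizer, $\rho$ does not depend on $t$. By (7) it is constant on $G$, and the constant is 1 because blocks have unit length. This proves uniqueness.

Now take any positive start. If $D\ne0$, choose $u=0$ in (7). Since $\rho^{(t)}_0=1$, we get $\rho_v^{(t)}\to1$ for every $v$. If $G$ has an odd cycle, any two vertices $v,v'$ are joined by a walk of even length. Choosing its midpoint as $u$ gives $\rho_v^{(t)}/\rho_{v'}^{(t)}\to1$, and the unit length of the blocks again forces $\rho_v^{(t)}\to1$. In both cases $x^{(t)}\to y$. ∎

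## 8. Conclusions

The guarantee of Leordeanu and Hebert for non-negative energies follows from $\ln r\le r-1$, a rescaling, one test vector and Chebyshev's identity. The logarithmic inequality replaces the theorem they import, and it covers reducible energies and limits with zero entries without a separate case. It also shows that $\lceil\ln L/(2\varepsilon)\rceil$ steps from the uniform vector, followed by one quadratic mean, solve the relaxed problem to relative error $\varepsilon$. This count does not depend on the number of sites, the graph or the potentials, which is consistent with the insensitivity to graph structure that they observed in experiments.
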